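# Finite Sample Analysis of Saddle Point and GTD Algorithms without a Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based temporal difference (GTD) algorithms evaluate a policy by running projected stochastic gradient descent-ascent on a convex-concave problem. Wang, Chen, Liu, Ma and Liu bounded the primal-dual gap of this method for smooth losses and dependent data. Their bound is expressed through the total variation mixing time, which is huge or infinite for many ordinary processes. We analyze the same algorithm with no assumption on that mixing time. For $T$ samples of an $L$-Lipschitz convex-concave loss on a set of diameter $D$, we prove the following.

(1) If the conditional bias of the gradient $k$ steps ahead, maximized over the parameter, has size $\kappa(k)$, then the gap is $O\big(D(L+\sum_{k\le T}\kappa(k)/\sqrt k)/\sqrt T\big)$. The general form of this bound contains the earlier theorem up to universal constants.

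(2) If the data form a stationary Markov chain of which only the relaxation time $\tau_{\rm rel}$ is bounded, then the gap is $O(DL(\tau_{\rm rel}/T)^{1/4})$ in every dimension. This is the minimax rate: no algorithm does better, even on bilinear games.

(3) For GTD with $d$ features, the mixing time can be replaced by $\tau_{\rm rel}\log(2d)$.

## 1 Introduction

Policy evaluation is the step of reinforcement learning that estimates the long-term reward of a fixed policy. For large state spaces it is often done with linear features and the GTD algorithms [2]. Liu et al. [3] showed that these are stochastic gradient methods for a convex-concave saddle point problem, and analyzed them for i.i.d. data.

Real data come from a trajectory. Wang et al. [1] covered this case by assuming that, whatever the past, the law of the sample $\tau(\eta)$ steps ahead is within $\eta$ of stationarity in total variation. After tuning, their bound on the primal-dual gap has order $\eta+\sqrt{\tau(\eta)\log(\tau(\eta)/\delta)/T}$, with probability $1-\delta$.

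This assumption is restrictive. A stable queue has a constant spectral gap, but its mixing time grows with the buffer size. A contracting linear system driven by discrete noise may never mix in total variation. What property of the data does the algorithm really use? Is a spectral gap enough, as it is for estimating a mean?

The main difficulty is that the comparison point in the gap depends on the whole trajectory, while without total variation mixing the samples cannot be coupled to independent ones. We use three ideas. (1) We replace the comparison point by its conditional expectation given the data so far, which is a martingale. (2) We show that the unpredictable part of the iterate's motion over $k$ steps grows like $\sqrt k$. (3) We look back over all dyadic lags, and pay at each lag only the gradient bias that remains there.

The resulting bounds lead to three conclusions.

1. The rate $T^{-1/2}$ needs only the decay of the gradient bias, uniformly in the parameter (Theorem 1).
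2. A spectral gap controls the bias only at each fixed parameter. This gives the rate $(\tau_{\rm rel}/T)^{1/4}$ (Theorem 2), which no algorithm can improve (Theorem 3).
3. For GTD, a spectral gap gives the rate $T^{-1/2}$ at the cost of a logarithm of the feature dimension (Theorem 4).

## 2 Preliminaries

### 2.1 Gradient-based TD algorithms

Consider the problem
$$\min_{x\in\mathcal X_x}\max_{y\in\mathcal X_y}\Big\{\phi(x,y)=\int\Phi(x,y,\xi)\,\Pi(d\xi)\Big\},\tag{1}$$
where $\phi$ is convex in $x$ and concave in $y$, and $\xi$ ranges over a standard Borel space. Write $z=(x,y)\in\mathcal X=\mathcal X_x\times\mathcal X_y$. Let $G=(\partial_x\Phi,-\partial_y\Phi)$ be a measurable choice of gradients or subgradients, and let $g(z)=\int G(z,\xi)\Pi(d\xi)$ be the corresponding field for $\phi$.

Given data $\xi_1,\dots,\xi_T$, a fixed $z_1\in\mathcal X$ and deterministic step sizes $\alpha_t>0$, the algorithm is
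$$z_{t+1}=\mathcal P_{\mathcal X}\big(z_t-\alpha_tG(z_t,\xi_t)\big),\qquad \tilde z=\frac1\Gamma\sum_{t=1}^T\alpha_tz_t .\tag{2}$$
Here $\mathcal P_{\mathcal X}$ is the Euclidean projection and $\Gamma=\sum_{t\le T}\alpha_t$. We also put $V=\sum_{t\le T}\alpha_t^2$. The error is the primal-dual gap
$$\mathrm{Err}(\tilde z)=\max_y\phi(\tilde x,y)-\min_x\phi(x,\tilde y).$$

In policy evaluation, $\xi=(s,a,r,s')$ is a transition, $\varphi(s)\in\mathbb R^d$ is a feature vector, $\rho$ is the importance weight and $\gamma$ is the discount. Put
$$\hat A=\rho\varphi(s)(\varphi(s)-\gamma\varphi(s'))^\top,\qquad \hat b=\rho r\varphi(s),\qquad \hat C=\varphi(s)\varphi(s)^\top .$$
Let $\hat M=I$ for GTD and $\hat M=\hat C$ for GTD2, and let $A,b,C,M$ be the means under $\Pi$. Both algorithms minimize $J(x)=(b-Ax)^\top M^{-1}(b-Ax)$, and both are instances of (2) with [3]
$$\Phi(x,y,\xi)=\langle\hat b-\hat Ax,y\rangle-\tfrac12y^\top\hat My.\tag{3}$$

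### 2.2 Related work

The closest work is [1], which combines the auxiliary sequence of Nemirovski et al. [4] with the look-back argument of Duchi et al. [5]. Wang, Lei, Ying and Zhou [6] obtained $\tilde O(T^{-1/2})$ rates for (2) on finite chains. For Lipschitz monotone operators and uniformly ergodic chains, Beznosikov et al. [7] and Solodkin et al. [8] used extragradient steps with random batches. The bound in [8] is $\tilde O(L_2D^2/T+D\sigma\sqrt{\tau_{\rm mix}/T})$ in expectation, where $L_2$ is the smoothness constant and $\sigma$ bounds the noise. That bound is better than ours for smooth problems with small noise and fast mixing. All these results depend on mixing in total variation, as do those of Ma et al. [9] for convex minimization.

Conditions on the gradient bias or on a Poisson equation have been used for strongly monotone problems [10] and smooth stochastic approximation [11]. See also [12] for mirror descent with dependent observations. Faster rates for GTD, with constants depending on the conditioning of the problem, appear in [13]. To our knowledge, the minimax rate for (1) under a spectral gap alone was not known.

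Several of our tools have earlier sources.

- Telescoping over conditional expectations comes from mixingale theory [14], and the weights $k^{-1/2}$ correspond to the Maxwell–Woodroofe condition [15].
- Comparing two subgradient trajectories through monotonicity is used in [16, 17]. The exponent $1/4$ appears for full-batch gradient descent in [18].
- The martingale of posterior means of an optimal action is familiar from Bayesian regret analysis [19].
- Our lower bound uses coordinates that no sample penalizes, an idea from [20].

## 3 Main Theorems

This section states the results. Complete proofs are in Section 6. We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $c$ for universal constants. Fix $p\in\{2\}\cup[4,\infty)$.

**Assumption 1 (Bounded parameter).** $\mathcal X$ is convex and compact, with diameter at most $D$.

**Assumption 2 (Lipschitz).** $|G(z,\xi)|\le\ell(\xi)$ for all $z,\xi$, where $\int\ell\,d\Pi\le L$ and $\|\ell(\xi_t)\|_p\le L$ for all $t$.

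**Assumption 3 (Convex-concave samples).** Every $\Phi(\cdot,\cdot,\xi)$ is convex-concave.

**Assumption 4 (Smooth).** Every $G(\cdot,\xi)$ is $L_2$-Lipschitz.

Theorem 1 needs only one of the last two assumptions. The loss (3) satisfies Assumption 3, and [1] uses Assumption 4.

Let $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$, with $\mathcal F_0$ trivial. Let $P^t_{[s]}$ be the conditional law of $\xi_t$ given $\mathcal F_s$.

**Definition 1 (Bias coefficients).** For $0\le s\le t\le T$, let
$$\beta_{s,t}(z)=g(z)-\int G(z,\xi)P^t_{[s]}(d\xi),\qquad B_{s,t}=\sup_{z\in\mathcal X}|\beta_{s,t}(z)|.$$
The *uniform* and *pointwise* bias coefficients are
$$\kappa(k)=\max_{t-s\ge k}\|B_{s,t}\|_p,\qquad \kappa^\circ(k)=\max_{t-s\ge k}\ \sup_{z\in\mathcal X}\|\beta_{s,t}(z)\|_p .$$
Under Assumption 3, put $B'_{s,t}=B_{s,t}$. If only Assumption 4 holds, put $B'_{s,t}=B_{s,t}+D\,\mathrm{Lip}(\beta_{s,t})$. Define $\kappa'$ from $B'$ in the same way as $\kappa$ from $B$. For a sequence $a$, write
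$$\Lambda_n(a)=L+\sum_{k=1}^n\frac{a(k)}{\sqrt k},\qquad \Sigma(a)=L+\sum_{k=1}^Ta(k).$$

These coefficients are defined for every data process, and $\kappa^\circ\le\kappa\le2L$.

**Definition 2 (Relaxation time).** A Markov chain with kernel $P$ and invariant law $\Pi$ has relaxation time at most $\tau_{\rm rel}\ge1$ if
$$\|P^kf\|_{L^2(\Pi)}\le e^{-(k-1)/\tau_{\rm rel}}\|f\|_{L^2(\Pi)}$$
for all $k\ge1$ and all $f$ of mean zero.

This holds for a reversible chain with absolute spectral gap $1/\tau_{\rm rel}$, and for the chain of its transitions. The definition itself does not require reversibility.

### 3.1 Finite Sample Bounds for the Convex-concave Saddle Point Problem

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with Assumption 3 or 4. Take any data process, any step sizes and any integer $1\le n\le T$. Put $\Lambda=\Lambda_n(\kappa)$ and $\Lambda'=\Lambda_n(\kappa')$. Then*
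$$\|\mathrm{Err}(\tilde z)\|_{p/2}\le\frac1\Gamma\Big[\frac{D^2}2+c\,\Lambda'\min\{L\sqrt n,\sqrt p\,\Lambda'\}\,V+15D\Lambda\sqrt{pV}\Big]+\sqrt2\,D\kappa(n).\tag{4}$$
*In particular, $n=T$ and $\alpha_t=D/(\Lambda'\sqrt T)$ give*
$$\|\mathrm{Err}(\tilde z)\|_{p/2}\le cD\,\Lambda_T(\kappa')\sqrt{p/T}.\tag{5}$$

For $p=2$ these are bounds in expectation. For $p=4+2\log(1/\delta)$, Markov's inequality shows that the gap is at most $e$ times the right side with probability at least $1-\delta$.

*Proof sketch.* The gap is at most the regret of (2) plus a sum of errors evaluated at a maximizer $w$ that depends on all the data. The $t$-th error is concave in $w$, so we may replace $w$ by its conditional mean at time $t$. We then move the conditioning back by $1,2,4,\dots$ steps. Each move costs the bias at that lag times the change in the predictions of $z_t$ and $w$. Both changes scale like the square root of the lag. For $w$ this is a martingale inequality. For $z_t$ it follows from the same decomposition, applied to the distance from the noiseless trajectory.

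**Remark.** Theorem 1 contains Theorem 1 of [1] up to universal constants. In that setting $|G|\le L$, Assumption 4 holds, and $\int|dP^t_{[s]}-d\Pi|\le\eta$ whenever $t-s\ge\tau=\tau(\eta)$. Taking $n=\tau$ gives $\kappa(n)\le L\eta$, $\Lambda\le5L\sqrt\tau$ and $\Lambda'\le5(L+L_2D)\sqrt\tau$. Hence, with probability $1-\delta$,
$$\mathrm{Err}(\tilde z)\le\frac c\Gamma\Big[D^2+L(L+L_2D)\tau V+DL\sqrt{\tau V\log(2/\delta)}\Big]+cDL\eta .$$
This holds without monotone step sizes, and $L_2$ drops out under Assumption 3. Section 4 gives cases where (5) is strictly stronger, including cases where $\tau(\eta)=\infty$.

The next theorem needs only the pointwise coefficients.

**Theorem 2.** *Under Assumptions 1–3, for any data process and any step sizes,*
$$\|\mathrm{Err}(\tilde z)\|_p\le\frac{D^2}{2\Gamma}+cL\sqrt{pL\,\Sigma(\kappa^\circ)\,V}.\tag{6}$$
*Suppose in addition that $|G|\le L$ and that the data form a stationary chain with relaxation time at most $\tau_{\rm rel}$. Then $\alpha_t=D/(L\sqrt p\,\tau_{\rm rel}^{1/4}T^{3/4})$ gives*
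$$\|\mathrm{Err}(\tilde z)\|_p\le c\sqrt p\,DL\,(\tau_{\rm rel}/T)^{1/4}.\tag{7}$$

The exponent $1/4$ is a property of the problem itself.

**Theorem 3.** *Let $D,L>0$ and $T\ge\tau_{\rm rel}\ge2$. There are a stationary reversible finite Markov chain with relaxation time at most $\tau_{\rm rel}$, a set $\mathcal X$ of diameter $D$, and a family of losses $\langle b(\xi)-A(\xi)x,y\rangle$ with $|G|\le L$ and $L_2\le\sqrt2L/D$, such that the following holds.*

*Let a randomized algorithm know the chain and the family, and observe $\xi_t$ and the entire function $\Phi(\cdot,\cdot,\xi_t)$ for $t\le T$. Then, for some loss in the family, its output $\hat z\in\mathcal X$ satisfies*
$$\mathbb E\,\mathrm{Err}(\hat z)\ge\frac{DL}{160}\Big(\frac{\tau_{\rm rel}}T\Big)^{1/4}.$$

*Proof sketch.* A signal of size $\epsilon$ is observed with noise about $m=T/\tau_{\rm rel}$ times, so its direction is known only up to an angle $1/(\epsilon\sqrt m)$. The mean loss penalizes this angle linearly. The chain puts the noise in directions that none of the observed losses penalizes. Ignoring the signal costs $\epsilon$ and following it costs $1/(\epsilon\sqrt m)$. These balance at $\epsilon=m^{-1/4}$.

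### 3.2 Finite Sample Bounds for GTD Algorithms

The gradient of (3) is affine in $z$. In this case a spectral gap also controls the uniform bias.

**Proposition 1.** *Suppose Assumption 1 holds, $|G|\le L$, and the data form a stationary chain with relaxation time at most $\tau_{\rm rel}$. Then $\Sigma(\kappa^\circ)\le3pL\tau_{\rm rel}$. If every $G(\cdot,\xi)$ is affine and $\mathcal X$ has dimension $m$, then also*
$$\Lambda_T(\kappa)\le cL\sqrt{\tau_{\rm rel}\big(p+\log(m+1)\big)}.$$

**Theorem 4.** *Consider GTD or GTD2, on-policy or off-policy, under the hypotheses of Proposition 1. Suppose $A$ and $C$ are nonsingular, $x^*=A^{-1}b\in\mathcal X_x$, and $M^{-1}(b-Ax)\in\mathcal X_y$ for all $x\in\mathcal X_x$. With a suitable constant step size,*
$$\mathbb E\,J(\tilde x)\le cDL\min\Big\{\sqrt{\frac{\tau_{\rm rel}\log(2d)}T},\ \Big(\frac{\tau_{\rm rel}}T\Big)^{1/4}\Big\}.$$
*For each $\delta\in(0,1)$, a suitable constant step size gives, with probability at least $1-\delta$,*
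$$J(\tilde x)\le cDL\sqrt{\tau_{\rm rel}\log(2d/\delta)\log(2/\delta)/T}.$$
*The mean square estimation error of the value function, $(\tilde x-x^*)^\top C(\tilde x-x^*)$, is at most $J(\tilde x)\,\lambda_{\max}(C)/\lambda_{\min}(A^\top M^{-1}A)$.*

We draw the following consequences.

**The order of the supremum and the norm decides the rate.** The coefficients $\kappa$ and $\kappa^\circ$ differ only in this order. Geometric decay of the first gives $T^{-1/2}$. Geometric decay of the second gives $T^{-1/4}$, and no better in the worst case.

**Experience replay cannot remove the loss.** Theorem 3 covers algorithms that store and reuse all their data.

**Some dependence on the dimension is necessary.** By (5) and Proposition 1, bilinear games in dimension $d$ have gap $O(DL\sqrt{\tau_{\rm rel}\log(2d)/T})$. Theorem 3 shows that the logarithm cannot be replaced by a constant. Conversely, any bilinear instance proving Theorem 3 must have $\log d=\Omega(\sqrt{T/\tau_{\rm rel}})$.

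**A warm start is enough.** If the law of $\xi_1$ has density at most $K$ with respect to $\Pi$, the expectations and failure probabilities for stationary chains grow by a factor of at most $K$.

## 4 Examples

We illustrate the bounds analytically, under Assumption 3 and $|G|\le L$. We use the inequality $\Lambda_T(\kappa)\le6\sqrt{L\Sigma(\kappa)}$ from Lemma 1 below.

(1) *No mixing in total variation.* Let $\xi_{t+1}=(\xi_t+\varepsilon_{t+1})/2$ on $[0,1]$, with independent fair bits $\varepsilon_t$. The conditional laws are discrete and $\Pi$ is uniform, so $\tau(\eta)=\infty$ for every $\eta<2$. If $G$ is $K$-Lipschitz in $\xi$, then driving two copies with the same bits gives $\kappa(k)\le K2^{1-k}$. The gap is therefore $O(T^{-1/2})$. The same argument applies to any chain on a bounded space that contracts in Wasserstein distance.

(2) *A stable queue.* Let a walk on $\{0,\dots,N\}$ move up with probability $1/17$ and down otherwise, staying in place when the move is blocked. It has $\tau_{\rm rel}\le2$ (see the proof of Theorem 3), while $\tau(\eta)\ge N$ for $\eta\le1$. The bound of [1] is uninformative for $T<2N$. The bounds in Theorems 2 and 4 do not involve $N$.

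(3) *Uniformly ergodic chains.* Here $\Sigma(\kappa)\le cL\tau_{\rm mix}$ from any initial law. So the gap is at most $cDL\sqrt{\tau_{\rm mix}\log(2/\delta)/T}$ with probability $1-\delta$, with no logarithm of $T$ or $\tau_{\rm mix}$.

(4) *Slow decay.* If $\kappa(k)=O(k^{-\theta})$ with $\theta\ne1/2$, then (5) is $O(T^{-\min\{\theta,1/2\}})$. Even when the total variation distance decays at this speed, [1] gives only $\tilde O(T^{-\theta/(2\theta+1)})$. For minimization and $\theta<1$, [9] gives $T^{-\theta/(\theta+1)}$.

## 5 Conclusion

We bounded the primal-dual gap of projected stochastic gradient descent-ascent without assuming a finite mixing time. Uniform decay of the gradient bias gives the rate $T^{-1/2}$. A spectral gap alone gives $(\tau_{\rm rel}/T)^{1/4}$, which is minimax optimal. Our best step sizes use a bound on the dependence. Choosing them from the data, and finding the exact dependence on the dimension between the two rates, are left open.

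## 6 Supplementary

Section 6.1 fixes notation and states five lemmas. Section 6.2 proves the theorems, and Section 6.3 proves the lemmas.

### 6.1 Notation and lemmas

Write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$ and $G_t=G(z_t,\xi_t)$. For $z=(x,y)$ and $w=(x',y')$, put
$$\Delta(z,w)=\phi(x,y')-\phi(x',y),$$
and define $\Delta_\xi$ in the same way from $\Phi(\cdot,\cdot,\xi)$. The function $\Delta$ is convex in $z$, concave in $w$, and $\sqrt2L$-Lipschitz in each. Moreover $\mathrm{Err}(z)=\max_w\Delta(z,w)\ge0$, and
$$\langle g(w),z-w\rangle\le\Delta(z,w)\le\langle g(z),z-w\rangle.\tag{8}$$
Under Assumption 3, (8) also holds for $\Delta_\xi$ and $G(\cdot,\xi)$. In particular $G(\cdot,\xi)$ is then monotone.

The projection is nonexpansive, so $2\alpha_t\langle G_t,z_t-w\rangle\le|z_t-w|^2-|z_{t+1}-w|^2+\alpha_t^2|G_t|^2$. Summing gives, for all $w\in\mathcal X$,
$$\sum_t\alpha_t\langle G_t,z_t-w\rangle\le\frac{D^2}2+\frac12\sum_t\alpha_t^2|G_t|^2.\tag{9}$$

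**Weights.** If $p\ge4$, let $q=p/(p-2)\in(1,2]$, and call a random variable $\chi>0$ a *weight* if $\|\chi\|_q\le1$. If $p=2$, let $q=2$, and let $\chi\equiv1$ be the only weight. In both cases $\|Y\|_{p/2}=\sup_\chi\mathbb E[\chi Y]$ for $Y\ge0$. Write $\chi_r=\mathbb E_r\chi$.

**Predictability.** Let $F(k)\ge0$ be the least number such that
$$\|z_t-\mathbb E_rz_t\|_p\le F(k)\Big(\sum_{r<i<t}\alpha_i^2\Big)^{1/2}\quad\text{whenever }0\le r<t\le T,\ t-r\le k .$$
For every $\mathcal F_r$-measurable $u$ we have
$$\|z_t-\mathbb E_rz_t\|_p\le2\|z_t-u\|_p .\tag{10}$$
Take $u=z_{r+1}$, for which $\|z_t-u\|_p\le L\sum_{r<i<t}\alpha_i$. This gives $F(1)=0$ and $F(k)\le2L\sqrt k$.

**Lags.** Given $n$, let $j^*=\lceil\log_2n\rceil+1$, $k_0=0$, and $k_j=\min\{2^{j-1},n\}$ for $1\le j\le j^*$.

**Lemma 1.** *Let $a$ be nonnegative and non-increasing.*

*(a) $\sqrt k\,a(k)\le\Lambda_n(a)$ for $k\le n$, and $\sum_{k=1}^na(k)^2\le\Lambda_n(a)^2$.*

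*(b) $\sum_{1\le j<j^*}a(k_j)\sqrt{k_{j+1}}\le3(\Lambda_n(a)-L)$ and $\sum_{1\le j<j^*}a(k_j)k_{j+1}\le4\Sigma(a)$.*

*(c) If $a\le2L$, then $\Lambda_T(a)\le6\sqrt{L\Sigma(a)}$.*

**Lemma 2.** *For a random vector $X\in L^q$ and disjoint intervals $(r_i',r_i]$,*
$$\sum_i\|\mathbb E_{r_i}X-\mathbb E_{r_i'}X\|_q^2\le p\|X\|_q^2.$$

The next lemmas concern deterministic measurable functions $h_t(z,w,\xi)$ with $h_t(z,z,\xi)=0$. Put $H_{r,t}(z,w)=\int h_t(z,w,\xi)P^t_{[r]}(d\xi)$. Let $a,a'$ be non-increasing sequences with $a(0)\le2L$.

We say that $(h_t)$ is *controlled by $(a,a')$* if, for all $r\le t$, the function $H_{r,t}$ is $\sqrt2K_{r,t}$-Lipschitz in $w$ and $\sqrt2K'_{r,t}$-Lipschitz in $z$, where
$$\|K_{r,t}\|_p\le a(t-r),\qquad\|K'_{r,t}\|_p\le a'(t-r).$$
In that case put
$$S=\min\{5\Lambda_n(a')F(n),\ 12L\Sigma(a')\}.$$

**Lemma 3.** *Let $(h_t)$ be controlled by $(a,a')$, and let $\chi$ be a weight.*

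*(i) Let $I\subset\{1,\dots,T\}$ consist of at most $n$ consecutive times starting at $s+1$, and put $V_I=\sum_{t\in I}\alpha_t^2$. If $u_t\in\mathcal X$ is $\mathcal F_s$-measurable and $\|z_t-u_t\|_p\le R$ for $t\in I$, then*
$$\sum_{t\in I}\alpha_t\mathbb E[\chi h_t(z_t,u_t,\xi_t)]\le SV_I+6R\Lambda_n(a)\sqrt{pV_I}.$$

*(ii) If $w$ is any random point of $\mathcal X$ and $w_t=\mathbb E_t[\chi w]/\chi_t$, then*
$$\sum_{t=1}^T\alpha_t\mathbb E[\chi h_t(z_t,w_t,\xi_t)]\le SV+15D\Lambda_n(a)\sqrt{pV}+\sqrt2Da(n)\Gamma .$$

**Lemma 4.** *Let $(h_t)$ be controlled by $(a,a')$, and let $0\le s<t\le T$ with $t-s\le n$. Define $u_{s+1}=z_{s+1}$ and $u_{i+1}=\mathcal P_{\mathcal X}(u_i-\alpha_ig(u_i))$. Suppose that*
$$\langle g(u_i)-G_i,z_i-u_i\rangle\le h_i(z_i,u_i,\xi_i)\qquad(s<i<t).\tag{11}$$
*Then*
$$\|z_t-u_t\|_p^2\le\big(4S+148p\Lambda_n(a)^2\big)\sum_{s<i<t}\alpha_i^2.$$

**Lemma 5.** *Under Assumption 3, let $h(z,w,\xi)=\Delta(z,w)-\Delta_\xi(z,w)$. If only Assumption 4 holds, let $h(z,w,\xi)=\langle g(z)-G(z,\xi),z-w\rangle$. Then $h_t\equiv h$ is controlled by $(\kappa,\kappa')$, and*
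$$\Delta(z,w)-\langle G(z,\xi),z-w\rangle\le h(z,w,\xi).\tag{12}$$

### 6.2 Proofs

#### Proof of Theorem 1

Take $h$ from Lemma 5. We first bound $F(n)$. By (8) and (12), condition (11) holds for every $s$. Lemma 4, (10) and $\Lambda\le\Lambda'$ give
$$F(n)^2\le80\Lambda'F(n)+592\,p\Lambda'^2 .$$
Since $F(n)$ is finite, $F(n)\le(80+\sqrt{592p})\Lambda'$. Hence
$$F(n)\le\min\{2L\sqrt n,\ 81\sqrt p\,\Lambda'\}.\tag{13}$$

Let $w$ be a measurable maximizer of $\Delta(\tilde z,\cdot)$, and put $\Psi_t(v)=\Delta(z_t,v)-\langle G_t,z_t-v\rangle$. Convexity of $\Delta(\cdot,w)$ and (9) give
$$\Gamma\,\mathrm{Err}(\tilde z)\le\frac{D^2}2+\frac12\sum_t\alpha_t^2|G_t|^2+\sum_t\alpha_t\Psi_t(w).$$

Fix a weight $\chi$, and let $w_t=\mathbb E_t[\chi w]/\chi_t$. The function $\Psi_t$ is concave and $\mathcal F_t$-measurable. Apply the conditional Jensen inequality under the measure with density proportional to $\chi$, and then (12). This gives
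$$\mathbb E[\chi\Psi_t(w)]\le\mathbb E[\chi\Psi_t(w_t)]\le\mathbb E[\chi h(z_t,w_t,\xi_t)].$$
By Lemma 3(ii),
$$\Gamma\,\mathbb E[\chi\,\mathrm{Err}(\tilde z)]\le\frac{D^2+L^2V}2+5\Lambda'F(n)V+15D\Lambda\sqrt{pV}+\sqrt2D\kappa(n)\Gamma .$$
Taking the supremum over $\chi$, and using (13) and $L\le\Lambda'$, proves (4).

For (5), substitute $\Gamma=D\sqrt T/\Lambda'$ and $V=D^2/\Lambda'^2$. Lemma 1(a) gives $\kappa(T)\le\Lambda/\sqrt T$. ∎

#### Proof of Proposition 1

Write $\tau=\tau_{\rm rel}$. Apply Definition 2 to each coordinate of $G(z,\cdot)-g(z)$. For $k\ge1$ this gives
$$\|\beta_{s,s+k}(z)\|_2\le Le^{-(k-1)/\tau}.$$
For $s=0$ the left side is zero by stationarity.

If $|Y|\le2L$, then $\|Y\|_p\le2L(\|Y\|_2/2L)^{2/p}$. So $\kappa^\circ(k)\le2Le^{-2(k-1)/(p\tau)}$, and
$$\Sigma(\kappa^\circ)\le L+2L(1+p\tau/2)\le3pL\tau.$$

In the affine case, take a simplex $v_0,\dots,v_m$ of maximal volume in $\mathcal X$, as in the construction of barycentric spanners [21]. Replacing $v_i$ by $z\in\mathcal X$ multiplies the volume by the absolute value of the $i$-th barycentric coordinate of $z$. All these coordinates therefore lie in $[-1,1]$. Since $\beta_{s,t}$ is affine, $B_{s,t}\le\sum_i|\beta_{s,t}(v_i)|$. Thus
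$$\kappa(k)\le2L\min\Big\{1,\big((m+1)e^{-(k-1)/\tau}\big)^{2/p}\Big\}.$$
Summing gives $\Sigma(\kappa)\le L+2L(1+\tau\log(m+1)+p\tau/2)$. Now apply Lemma 1(c). ∎

#### Proof of Theorem 2

Let $u_1=z_1$ and $u_{t+1}=\mathcal P_{\mathcal X}(u_t-\alpha_tg(u_t))$. These points are deterministic. Hence
$$h_t(z,w,\xi)=\langle g(u_t)-G(u_t,\xi),z-w\rangle$$
is controlled by $(\kappa^\circ,\kappa^\circ)$. Monotonicity of $G(\cdot,\xi_t)$ gives (11). Lemma 4 with $s=0$ and $n=T$, together with Lemma 1(c), yields
$$\|z_t-u_t\|_p^2\le cpL\Sigma(\kappa^\circ)V\qquad(t\le T).$$

Let $\tilde u=\Gamma^{-1}\sum_t\alpha_tu_t$. By (8) and the analogue of (9) for $(u_t)$, we have $\mathrm{Err}(\tilde u)\le(D^2+L^2V)/(2\Gamma)$. Also
$$\mathrm{Err}(\tilde z)\le\mathrm{Err}(\tilde u)+\sqrt2L|\tilde z-\tilde u|.$$
Since $V/\Gamma\le\sqrt V$ and $\Sigma(\kappa^\circ)\ge L$, this proves (6).

For a constant step $\alpha$, Proposition 1 bounds the right side of (6) by $D^2/(2\alpha T)+cpL^2\alpha\sqrt{\tau_{\rm rel}T}$. The stated step size gives (7). ∎

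#### Proof of Theorem 3

Write $\tau=\tau_{\rm rel}$. Put $m=\lceil8T/\tau\rceil\le9T/\tau$ and $\epsilon=m^{-1/4}$.

**The chain.** Let $P_0$ be the walk on $\{0,\dots,m\}$ that moves up with probability $1/17$ and down with probability $16/17$, staying in place when blocked. It is reversible, with invariant law proportional to $16^{-i}$. The mass $\pi_0$ of state $0$ exceeds $1/2$.

For a function $f$, let $\nabla f(i)=f(i+1)-f(i)$ for $0\le i<m$, and set $\nabla f(-1)=\nabla f(m)=0$. Then
$$\nabla(P_0f)(i)=\tfrac1{17}\nabla f(i+1)+\tfrac{16}{17}\nabla f(i-1)\qquad(0\le i<m).$$
This tridiagonal operator is similar to the symmetric one with off-diagonal entries $4/17$. So every nonconstant eigenfunction of $P_0$ has an eigenvalue of modulus at most $8/17<1/2$.

A state $\xi$ consists of $N$ heights in $\{0,\dots,m\}$, a sign, and an ordering of $\{1,\dots,N\}$. In a *move*, the heights take independent $P_0$ steps, and the sign and the ordering are redrawn uniformly. This product kernel is reversible, and its nontrivial eigenvalues have modulus at most $1/2$.

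The data chain starts in stationarity. At each time it makes a move with probability $2/\tau$ and otherwise stays. Its nontrivial eigenvalues have modulus at most $1-1/\tau$, so Definition 2 holds.

**The losses.** Let $\mathcal X_x=\mathcal X_y$ be the unit ball of $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$. Define the following.

- $A(\xi)$ is the orthogonal projection onto the span of those $e_i$, $i\ge1$, whose height is $0$.
- $v(\xi)=\pm e_i$, with the sign stored in $\xi$, where $i$ is the first index in the ordering that has height $m$. If there is no such index, $v(\xi)=0$.
- $b(\xi)=\epsilon e_0+v(\xi)$.

The family is indexed by orthogonal matrices $Q$:
$$\Phi_Q(x,y,\xi)=\langle Qb(\xi)-QA(\xi)Q^\top x,\ y\rangle .$$
Since $A(\xi)b(\xi)=0$, we have $|G|^2\le1+(\epsilon^2+1+1)\le4$. So this instance has $D=2\sqrt2$, $L=2$ and $L_2=1$.

The means of $A$ and $b$ are $\pi_0(I-e_0e_0^\top)$ and $\epsilon e_0$. Put $u=Qe_0$. Then $\max_y\phi_Q(x,y)\ge\phi_Q(x,u)=\epsilon$ and $\min_x\phi_Q(x,y)=\epsilon\langle u,y\rangle-\pi_0\,\mathrm{dist}(y,\mathbb Ru)$. Therefore
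$$\mathrm{Err}_Q(x,y)\ge\epsilon(1-\langle u,y\rangle)+\tfrac12\,\mathrm{dist}(y,\mathbb Ru).\tag{14}$$

**A likely event.** Let $\mathcal E$ be the event that the distinct vectors among $v(\xi_1),\dots,v(\xi_T)$ form an orthonormal family $v_1,\dots,v_l$ with $1\le l\le m$, and that $A(\xi_t)v_i=0$ for all $t\le T$ and $i\le l$. We show that $\mathbb P(\mathcal E)\ge1/2$ for large $N$.

By Markov's inequality, at most $m-1$ moves occur by time $T$ with probability at least $3/4$. Consider the first $m$ states of the chain of moves. As $N\to\infty$, the number of indices at height $m$ in each of them tends to infinity in probability. Given the heights, the selected indices are independent and uniform on these sets. So for large $N$, with probability at least $3/4$, all $m$ selected indices exist and are distinct.

Finally, a height that equals $m$ in one of these states cannot equal $0$ in another, since they are at most $m-1$ moves apart. This proves the claim.

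**Two indistinguishable losses.** On $\mathcal E$, let $U$ be the reflection in the hyperplane orthogonal to
$$\nu=e_0-\epsilon(v_1+\dots+v_l).$$
Off $\mathcal E$, let $U=I$. On $\mathcal E$ we have $\langle\nu,b(\xi_t)\rangle=0$ and $A(\xi_t)\nu=0$. So in all cases
$$Ub(\xi_t)=b(\xi_t),\qquad UA(\xi_t)U^\top=A(\xi_t)\qquad(t\le T).$$
Thus $Q$ and $QU$ produce the same observations.

Draw $Q$ from Haar measure, independently of the chain and of the algorithm's random seed. Conditionally on the chain and the seed, $QU$ is also Haar distributed. Hence
$$\mathbb E\,\mathrm{Err}_Q(\hat z)=\mathbb E\,\mathrm{Err}_{QU}(\hat z).\tag{15}$$

Work on $\mathcal E$, and put $u'=QUe_0$ and $\zeta=\epsilon\sqrt l\in[\epsilon,1/\epsilon]$. Then $\langle u,u'\rangle=1-2/(1+\zeta^2)$, so
$$\mathrm{dist}(u,\mathbb Ru')=\frac{2\zeta}{1+\zeta^2}\ge\min\{\zeta,1/\zeta\}\ge\epsilon .$$
If $\langle u,\hat y\rangle\le1/2$, then (14) gives $\mathrm{Err}_Q(\hat z)\ge\epsilon/2$. Otherwise,
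$$\mathrm{dist}(\hat y,\mathbb Ru)+\mathrm{dist}(\hat y,\mathbb Ru')\ge\mathrm{dist}(\langle u,\hat y\rangle u,\mathbb Ru')\ge\epsilon/2 .$$
In both cases $\mathrm{Err}_Q(\hat z)+\mathrm{Err}_{QU}(\hat z)\ge\epsilon/4$ on $\mathcal E$.

By (15), $\mathbb E\,\mathrm{Err}_Q(\hat z)\ge\epsilon/16$, and so the same bound holds for some fixed $Q$. Rescaling to general $D$ and $L$ multiplies the gap by $DL/(4\sqrt2)$ and gives $L_2=\sqrt2L/D$. Since $\epsilon\ge(\tau/T)^{1/4}/\sqrt3$ and $64\sqrt6<160$, the theorem follows. ∎

#### Proof of Theorem 4

The hypothesis on $\mathcal X_y$ gives $\max_y\phi(x,y)=J(x)/2$. Also $\min_x\phi(x,y)\le\phi(x^*,y)\le0$. Hence $J(\tilde x)\le2\,\mathrm{Err}(\tilde z)$.

The loss (3) satisfies Assumption 3 and has an affine gradient, and $\mathcal X$ has dimension at most $2d$. The bound in expectation follows from (5), Proposition 1 and (7) with $p=2$, using the better of the two step sizes. The bound in probability follows from (5) and Proposition 1 with $p=4+2\log(1/\delta)$. The last claim holds because $J(x)=(x-x^*)^\top A^\top M^{-1}A(x-x^*)$. ∎

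### 6.3 Proof of lemmas

**Proof of Lemma 1.** (a) By monotonicity, $\sqrt k\,a(k)\le\sum_{i=1}^ka(i)/\sqrt i\le\Lambda_n(a)$. Multiply by $a(k)/\sqrt k$ and sum over $k$.

(b) For $1\le j<j^*$, the intervals $(k_j/2,k_j]$ are disjoint, and each contains at least $k_j/2$ integers. On such an interval, the sum of $a(k)/\sqrt k$ is at least $a(k_j)\sqrt{k_j}/2$, and the sum of $a(k)$ is at least $a(k_j)k_j/2$. Now use $k_{j+1}\le2k_j$.

(c) Split the sum at $k=\Sigma(a)/L\ge1$. The terms up to this point contribute at most $4\sqrt{L\Sigma(a)}$. The remaining terms, and $L$ itself, each contribute at most $\sqrt{L\Sigma(a)}$. ∎

**Proof of Lemma 2.** We use the martingale convexity inequality of Ricard and Xu [22]. For $1<q\le2$, a real $Y\in L^q$ and a $\sigma$-field $\mathcal G$, it states that
$$\|\mathbb E[Y|\mathcal G]\|_q^2+(q-1)\|Y-\mathbb E[Y|\mathcal G]\|_q^2\le\|Y\|_q^2 .$$
It extends to random vectors. Apply it to $\langle Y,Z\rangle$, where $Z$ is an independent standard Gaussian vector adjoined to $\mathcal G$. This multiplies all three norms by the same constant.

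Consequently,
$$(q-1)\|\mathbb E_{r_i}X-\mathbb E_{r_i'}X\|_q^2\le\|\mathbb E_{r_i}X\|_q^2-\|\mathbb E_{r'_i}X\|_q^2 .$$
The map $r\mapsto\|\mathbb E_rX\|_q$ is non-decreasing and bounded by $\|X\|_q$. Sum over $i$ and use $1/(q-1)\le p$. ∎

**Proof of Lemma 3.** We treat both parts together. In (ii), set $s=0$, $I=\{1,\dots,T\}$ and $R=D$.

For $t\in I$ and $s\le r\le t$, put $z_{t|r}=\mathbb E_rz_t$. Put $w_{t|r}=u_t$ in (i), and $w_{t|r}=w_r$ in (ii). These are $\mathcal F_r$-measurable points of $\mathcal X$, and $\|z_{t|r}-w_{t|r}\|_p\le R$. Define
$$\mu_t(r)=\mathbb E\big[\chi_rH_{r,t}(z_{t|r},w_{t|r})\big].$$
We must bound $\sum_{t\in I}\alpha_t\mu_t(t)$. With $t_j=\max\{t-k_j,s\}$,
$$\mu_t(t)=\mu_t(t_{j^*})+\sum_{j=0}^{j^*-1}\big[\mu_t(t_j)-\mu_t(t_{j+1})\big].$$

Fix $j$, and write $r=t_j$, $r'=t_{j+1}$ and $H=H_{r,t}$. If $r=s$, the $j$-th difference vanishes. Otherwise $t-r=k_j$. By the tower property, $\mu_t(r')=\mathbb E[\chi_{r'}H(z_{t|r'},w_{t|r'})]$. Therefore
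$$\begin{aligned}\mu_t(r)-\mu_t(r')={}&\underbrace{\mathbb E\,\chi_r\big[H(z_{t|r},w_{t|r})-H(z_{t|r'},w_{t|r})\big]}_{(a)}\\&+\underbrace{\mathbb E\,\chi_r\big[H(z_{t|r'},w_{t|r})-H(z_{t|r'},w_{t|r'})\big]}_{(b)}\\&+\underbrace{\mathbb E\,(\chi_r-\chi_{r'})H(z_{t|r'},w_{t|r'})}_{(c)} .\end{aligned}$$

*Term (a).* We have $\|z_{t|r}-z_{t|r'}\|_p\le\|z_t-\mathbb E_{r'}z_t\|_p$. So Hölder's inequality gives
$$(a)\le\sqrt2\,a'(k_j)F(k_{j+1})\Big(\sum_{t_{j+1}<i<t}\alpha_i^2\Big)^{1/2}.$$
Each $i$ in this sum lies in $I$, and appears for at most $k_{j+1}$ values of $t$. By Cauchy–Schwarz,
$$\sum_{t\in I}\alpha_t\,(a)\le\sqrt2\,a'(k_j)F(k_{j+1})\sqrt{k_{j+1}}\,V_I.$$
The term $j=0$ vanishes because $F(1)=0$. For the others, use Lemma 1(b) with either $F(k_{j+1})\le F(n)$ or $F(k_{j+1})\le2L\sqrt{k_{j+1}}$. The total is at most $SV_I$.

*A bound for the other two terms.* The intervals $(t_{j+1},t_j]$ are disjoint when $t$ runs through one residue class modulo $k_{j+1}$. Lemma 2 and Cauchy–Schwarz give
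$$\sum_{t\in I}\alpha_t\|\mathbb E_{t_j}X-\mathbb E_{t_{j+1}}X\|_q\le\sqrt{pk_{j+1}V_I}\,\|X\|_q.$$
By Lemma 1(b) and $a(0)\le2L$, it follows that
$$\sum_{j<j^*}a(k_j)\sum_{t\in I}\alpha_t\|\mathbb E_{t_j}X-\mathbb E_{t_{j+1}}X\|_q\le3\Lambda_n(a)\sqrt{pV_I}\,\|X\|_q .\tag{16}$$

*Term (b).* It vanishes in (i). In (ii), let $X=\chi(w-z_1)$, so that $\|X\|_q\le D$. We have the identity
$$\chi_r(w_r-w_{r'})=(\mathbb E_rX-\mathbb E_{r'}X)-(\chi_r-\chi_{r'})(w_{r'}-z_1).$$
Thus
$$(b)\le\sqrt2\,a(k_j)\big(\|\mathbb E_rX-\mathbb E_{r'}X\|_q+D\|\chi_r-\chi_{r'}\|_q\big).$$
By (16), the total is at most $6\sqrt2D\Lambda_n(a)\sqrt{pV}$.

*Term (c).* Since $H(z,z)=0$, we have $|H(z,w)|\le\sqrt2K_{r,t}|z-w|$. Therefore
$$(c)\le\sqrt2\,a(k_j)R\,\|\chi_r-\chi_{r'}\|_q.$$
For $p\ge4$ this is Hölder's inequality with $1/q+2/p=1$, and for $p=2$ both sides are zero. By (16), the total is at most $3\sqrt2R\Lambda_n(a)\sqrt{pV_I}$.

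*The remainder.* In the same way, $\mu_t(t_{j^*})\le\sqrt2R\,a(\min\{t-s,n\})$. By Cauchy–Schwarz and Lemma 1(a), the times $t\le s+n$ contribute at most $\sqrt2R\Lambda_n(a)\sqrt{V_I}$. Later times occur only in (ii), and contribute at most $\sqrt2Da(n)\Gamma$.

Adding these bounds proves the lemma, since $4\sqrt2\le6$ and $10\sqrt2\le15$. ∎

**Proof of Lemma 4.** The points $u_i$ are $\mathcal F_s$-measurable. Put $d_i=z_i-u_i$, $R=\max_{s<i\le t}\|d_i\|_p$ and $W=\sum_{s<i<t}\alpha_i^2$. Then $d_{s+1}=0$. Nonexpansiveness of the projection and (11) give
$$|d_{i+1}|^2\le|d_i|^2+2\alpha_ih_i(z_i,u_i,\xi_i)+\alpha_i^2|G_i-g(u_i)|^2 .$$
Sum this inequality to bound $|d_i|^2$ at an index $i$ attaining $R$. Multiply by a weight, take expectations, and apply Lemma 3(i). Taking the supremum over weights gives
$$R^2\le4L^2W+2SW+12R\Lambda_n(a)\sqrt{pW}.$$
The last term is at most $R^2/2+72p\Lambda_n(a)^2W$. Rearranging, and using $8L^2\le4p\Lambda_n(a)^2$, proves the claim. ∎

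**Proof of Lemma 5.** Inequality (12) follows from (8), applied to $\Delta_\xi$ in the first case and to $\Delta$ in the second.

Under Assumption 3, normalize $\Phi(z_1,\xi)=0$, which changes neither $G$ nor $\Delta_\xi$. Put $\psi=\phi-\int\Phi(\cdot,\xi)P^t_{[r]}(d\xi)$. Along a segment, a Lipschitz convex function is the integral of any selection of its subgradients. Apply this to each $\Phi(\cdot,y,\xi)$ and use Fubini's theorem:
$$\psi(x',y)-\psi(x,y)=\int_0^1\big\langle\beta_{r,t}(x+\theta(x'-x),y),\,(x'-x,0)\big\rangle\,d\theta .$$
So $\psi$ is $B_{r,t}$-Lipschitz in $x$, and likewise in $y$. Hence $H_{r,t}(z,w)=\psi(x,y')-\psi(x',y)$ is $\sqrt2B_{r,t}$-Lipschitz in each of $z$ and $w$.

In the second case, $H_{r,t}(z,w)=\langle\beta_{r,t}(z),z-w\rangle$. This is $B_{r,t}$-Lipschitz in $w$ and $(B_{r,t}+D\,\mathrm{Lip}(\beta_{r,t}))$-Lipschitz in $z$. ∎
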